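# Agreement Is Enough: Square-Root Communication for Decentralized Fixed Points in $L_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of agents can find the fixed point of an averaged $\beta$-contraction in about $\kappa=1/(1-\beta)$ communication rounds. In the Euclidean norm, local computation is known to reduce this to $\sqrt\kappa$. We show that the same saving is available without an inner product. For $\ell_p$ contractions with $1<p\le2$, the optimal number of rounds is $\widetilde\Theta(\min\{\kappa,\sqrt{\kappa/(p-1)}\})$. For $p>2$, it is $\widetilde\Theta(\sqrt\kappa)$ for bounded problems at fixed accuracy. For $1\le p\le 2$ we also determine the complexity when only the average contracts. The upper bounds come from a protocol in which agents exchange short summaries of posterior distributions, and the lower bounds hold for arbitrary protocols. For $1<p<2$, every method built from local updates and linear combinations is polynomially slower than the optimum.

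## 1 Introduction

Stochastic approximation (SA) solves fixed-point equations from noisy evaluations of an operator. In its decentralized form, agent $i$ has access to a mean operator $F_i:\mathbb R^d\to\mathbb R^d$, and the $m$ agents seek

$$x^\star=\bar F(x^\star),\qquad \bar F:=\frac1m\sum_{i=1}^mF_i. \tag{1}$$

Cao, Sun and Xu [5] proposed DLSA, which takes $H$ local steps between exchanges. They analyzed it when $\bar F$ is a $\beta$-contraction in a general norm. Their aim is to trade communication for local work, yet the leading term of their communication bound improves by at most a factor of two as $H$ grows. This leaves the underlying question open: how much communication can local work replace?

Write $\kappa=1/(1-\beta)$. Picard iteration takes $O(\kappa\log(1/\varepsilon))$ rounds in any norm. If every $F_i$ is a Euclidean contraction, local steps with control variates take $O(\sqrt\kappa\log(1/\varepsilon))$ rounds [13, 21]. That argument depends on the inner product.

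We answer the question, up to logarithmic factors, in the regimes of Table 1. Local computation is free throughout, so the results measure communication alone.

**Table 1:** Rounds needed for error $\varepsilon$, omitting logarithmic factors. Here $L$ is the $\ell_p$ Lipschitz constant of the local operators, $s=(L-1)_++1/\kappa$, and the constant in the DLSA row depends on the problem.

| Work | Contraction norm | Avg-only contraction | Rounds |
|---|---|---|---|
| Picard iteration | any | ✓ | $\kappa$ |
| DLSA [5] | any | ✓ | $\mathrm{const}/\varepsilon^2$ |
| ProxSkip-VIP [21] | Euclidean | ✗ | $\sqrt\kappa$ |
| Theorem 1(i) | $L_p$, $1<p\le2$ | ✗ | $\sqrt{\kappa/(p-1)}$ |
| Theorem 1(ii) | $L_p$, $2<p<\infty$ | ✗ | $\sqrt\kappa\,\varepsilon^{-p/2}$ |
| Theorem 2 ($1\le p\le2$) | any | ✓ | $\kappa\min\{1,\sqrt{s/(p-1)}\}$ |

**Contributions**

- We give a protocol with square-root dependence on $\kappa$ in every $L_p$ norm, $1<p<\infty$. Each agent broadcasts $\widetilde O(d)$ bits per round.
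- We extend it to average-only contraction in an arbitrary norm, and to Markovian samples.
- We prove matching lower bounds for arbitrary protocols, even with very long messages.
- We show that for $1<p<2$ no method of the DLSA, gradient-tracking or ProxSkip type attains the optimum.

## 2 Related works

Finite-time bounds for decentralized SA appear in [20] for the Euclidean norm and in [5, 17] for general norms with local steps. They do not give sublinear dependence on $\kappa$. Such dependence is known in Hilbert space, through Douglas–Rachford splitting [10] and ProxSkip [13]. The closest result is that of Zhang et al. [21]. It covers $p=2$ because $I-F_i$ is then strongly monotone and cocoercive relative to the solution. Query algorithms for $\ell_p$ contractions [6, 7, 11] depend logarithmically on $\kappa$, but their number of queries is polynomial in $d$.

The idea of exchanging posterior expectations comes from Aumann [3] and Aaronson [1]. Agreement alone does not imply accuracy, and Frongillo et al. [8] obtain that implication from a condition on the prior. Here contraction supplies it for every prior, so the minimax principle [18] gives a worst-case protocol.

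Our lower bounds combine the alternating chains of [2, 16] with pointer chasing [14]. The angle in Theorem 4 is familiar from the $L_p$ theory of Markov semigroups [12].

## 3 Problem settings

For a probability vector $\pi$ with positive entries, let $\|x\|_{p,\pi}=(\sum_k\pi_k|x_k|^p)^{1/p}$. The unweighted norm is $\|x\|_p$. We use one of two assumptions.

**Assumption 1** (Local contraction). *Equation (1) has a solution $x^\star$. For every $i$ and $x$,*
$$\|F_i(x)-F_i(x^\star)\|_{p,\pi}\le\beta\|x-x^\star\|_{p,\pi},\qquad \|F_i(x^\star)\|_\infty\le1 .$$

**Assumption 2** (Average-only contraction). *The operator $\bar F$ is a $\beta$-contraction in a norm $\|\cdot\|_c$ with $\delta^{-1}\|x\|_c\le\|x\|_p\le\delta\|x\|_c$. Each $F_i$ is $L$-Lipschitz in $\|\cdot\|_p$, and $\|F_i(x^\star)\|_p\le1$.*

Agent $i$ knows $F_i$ and the parameters, and the agents share random coins. Every agent must output the estimate. In a *round*, each agent broadcasts one message. In a *gossip step*, neighbors in the network exchange messages.

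**Remark 1** (Networks). Flooding implements a round in as many gossip steps as the diameter, with up to $m$ messages on an edge. If the mixing matrix has disagreement factor $\rho$, the diameter is $O(\log m/\sqrt{1-\rho})$. Indeed, the FastMix polynomial [19] of that degree is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$, so it has no zero entry.

**Notations:** Put $\mu=1-\beta=1/\kappa$ and $s=(L-1)_++\mu$, and assume without loss of generality that $\beta\ge1/2$. Constants $c,C$ are absolute for $p\le2$ and may depend on $p$ for $p>2$, unless stated otherwise. Tildes hide powers of logarithms of the parameters. For $p=1$, the minimum $\min\{1,\sqrt{s/(p-1)}\}$ equals $1$.

## 4 Algorithm

Work under Assumption 1. Let $[\cdot]$ denote rounding to the nearest point of $h\mathbb Z^d$, where $1/h$ is an integer. Call $x$ an *anchor* of $F_i$ if $x,F_i(x)\in[-1,1]^d$ and $\|F_i(w)-F_i(x)\|_{p,\pi}\le\beta\|w-x\|_{p,\pi}$ for all $w$. The solution is an anchor of every $F_i$. Agent $i$ reduces its operator to the finite set

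$$\Gamma_i=\{([\beta x],[F_i(x)]):x\text{ is an anchor of }F_i\}.$$

The *configuration* of an instance is the list consisting of all $\Gamma_i$, the vector $[\beta x^\star]$ and all $[F_i(x^\star)]$. There are finitely many configurations, and we fix a representative instance for each. Write $\theta_{ik}=([\beta x^\star]_k,[F_i(x^\star)]_k)$.

Algorithm 1 takes a prior on configurations. Its certificates are defined in Lemma 1. Its Lyapunov values $V_t$, defined in (4), depend only on the prior and so are known to everyone.

**Algorithm 1** Posterior Agreement

1. Start a phase at the current time $t_0$. With shared coins, draw a *center* configuration from the posterior given the transcript.
2. In each round, every agent $i$ does the following for each coordinate $k$:
   - compute the law of $\theta_{ik}$ given the transcript;
   - compute its law given the transcript and $\Gamma_i$;
   - broadcast the certificate of the difference of these laws.
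3. End the phase at the first time $t$ with $V_t\le V_{t_0}/2$.
4. If $V_t>(\varepsilon/2)^p/\kappa$, go to step 1. Otherwise draw a configuration from the posterior given the transcript, and output the fixed point of its representative.

The final protocol is a mixture obtained from the minimax theorem. It assumes no prior on the actual instance.

### 4.1 Main Results

**Theorem 1** (Square-root communication). *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1)$ and $\Lambda=\log(2\kappa/\varepsilon)$. There is a protocol with $\mathbb E\|\hat x-x^\star\|_{p,\pi}^p\le\varepsilon^p$ on every instance, in which each agent broadcasts $Cd\Lambda^2$ bits per round. Its number of rounds is at most*

*(i) $C\Lambda^{7/2}\sqrt{\kappa/(p-1)}$ if $1<p\le2$;*

*(ii) $C\Lambda^{5/2}\sqrt\kappa\,\varepsilon^{-p/2}$ if $2<p<\infty$.*

The round counts do not depend on $m$ or $d$. For the unweighted norm, replace $\varepsilon$ by $\varepsilon d^{-1/p}$. In (i) this changes only $\Lambda$.

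**Theorem 2** (Average-only contraction). *Suppose Assumption 2 holds with $1\le p\le2$. A protocol with messages of $\widetilde O(d)$ bits achieves $\|\hat x-x^\star\|_c\le\varepsilon$ with probability at least $0.9$ in*
$$\widetilde O\Big(\kappa\min\Big\{1,\sqrt{s/(p-1)}\Big\}\Big)$$
*rounds.*

**Theorem 3** (Lower bounds for all protocols). *Let the network be a path with $m\ge3$ vertices, let $\kappa\ge C$, and allow $B$ bits per message. Consider protocols with error at most $\varepsilon$ with probability at least $2/3$. The following bounds hold in some dimension $d\le(\kappa\log(mB/\varepsilon))^C$.*

*(i) Let $1\le p\le2$, $L\ge\beta$ and $\varepsilon\le10^{-2}$. Under Assumption 2 with $\|\cdot\|_c=\|\cdot\|_p$, the number of gossip steps is at least*
$$c\,m\,\kappa\min\Big\{1,\sqrt{s/(p-1)}\Big\}\log(1/\varepsilon).$$

*(ii) Let $2<p<\infty$ and $\varepsilon\le c$. Under Assumption 1 with uniform $\pi$, it is at least $c\,m\sqrt\kappa$.*

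A path with Metropolis weights has $m\asymp(1-\rho)^{-1/2}$. For $1\le p\le2$, the worst-case gossip complexity is therefore

$$\widetilde\Theta\left(\frac{\kappa}{\sqrt{1-\rho}}\,\min\left\{1,\sqrt{\frac{(L-1)_++1/\kappa}{p-1}}\right\}\right).$$

This formula has two consequences for fixed $p>1$.

(i) Nonexpansive local operators suffice for the full square-root saving. None of them has to contract.

(ii) If local operators may expand by a constant factor, unlimited local work saves at most a constant factor over Picard iteration. Average-only contraction alone cannot support a stronger claim.

Call a method *linear* if it starts from zero and forms vectors only by applying local operators, taking linear combinations and exchanging the results. The coefficients and the number of local steps are arbitrary. This class contains DLSA with FastMix, gradient tracking and ProxSkip.

**Theorem 4** (Linear methods are suboptimal). *Fix $1<p<2$ and*
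$$0<\omega<\omega_p:=\frac{\pi}{2\pi-2\arcsin(2/p-1)}.$$
*For large $\kappa$, there are two affine $\beta$-contractions of $\ell_p^d$, with $d=O(\kappa^3)$ and $\|F_i(x^\star)\|_p\le1$, on which every linear method needs $\Omega(\kappa^\omega)$ rounds to reach error $\kappa^{-5}$.*

Here $\omega_p>1/2$, and $\omega_p\to1$ as $p\to1$. Theorem 1 has exponent $1/2$ throughout this range.

### 4.2 Application to Markovian sampling

As in [5], suppose $F_i=\mathbb E\,G_i(\cdot,Y)$, where $Y$ has the stationary law of a finite ergodic chain observed by agent $i$. Let $\hat F_i$ be the average of $G_i(\cdot,y)$ along that agent's trajectory, and let $\hat F=m^{-1}\sum_i\hat F_i$.

**Corollary 1.** *In the setting of Theorem 2, suppose every $G_i(\cdot,y)$ is $L$-Lipschitz in $\|\cdot\|_p$ and $\|G_i(x^\star,y)\|_p\le1$. Suppose each empirical law is within total variation $1/(4\kappa L\delta^2)$ of its stationary law. Then the round count of Theorem 2 gives, with probability at least $0.9$,*
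$$\|\hat x-x^\star\|_c\le\varepsilon+2\kappa\|\hat F(x^\star)-x^\star\|_c .$$

*Proof.* The map $\hat F-\bar F$ is $\mu/2$-Lipschitz in $\|\cdot\|_c$, so $\hat F$ is a $(1-\mu/2)$-contraction. Its fixed point is within $2\kappa\|\hat F(x^\star)-x^\star\|_c\le4\kappa\delta$ of $x^\star$. Apply Theorem 2 to the $\hat F_i$ after rescaling by $1+4L\kappa\delta^2$. □

The burn-in does not depend on $\varepsilon$, and the statistical term involves only the noise pooled over all agents.

### 4.3 Analysis sketch

Draw two instances independently from a posterior. Compare the distance between their solutions with the distance between the values of $F_i$ at those solutions.

Under agent $i$'s private posterior, the two draws share $\Gamma_i$, so the second distance is at most $\beta$ times the first, up to rounding. Under the public posterior, equation (1) and convexity make the second distance at least the first, on average over $i$. Until the solution is known, private and public posteriors must therefore disagree.

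This comparison is a quadratic form in the posterior, and it splits over coordinates. Its linear term has mean zero, so only second-order disagreement counts. A short certificate turns that disagreement into public information (Lemma 1). The information available about one coordinate is only logarithmic (Lemma 2). Uniform convexity then produces the square root (Lemma 3).

## 5 Conclusion

Square-root communication savings from local work extend to $L_p$ norms, but for $1<p<2$ they require methods beyond local updates and averaging.

Two questions are not settled here. Our protocol uses the whole local operator and is not computationally efficient, and we do not know whether polynomial local work attains the same rates. For $p>2$ we have not determined the optimal dependence on the accuracy.

## A Detailed Analysis of Posterior Agreement

Take $h$ to be a sufficiently small constant multiple of $(\varepsilon/2)^p/\kappa$, so that $\log(1/h)\le C\Lambda$. In A.1–A.3, $\|\cdot\|$ means $\|\cdot\|_{p,\pi}$.

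### A.1 Short certificates

Fix $i$ and $k$, and subtract from $\theta_{ik}$ its value at the center. Write the result as $(a,b)\in h\mathbb Z^2\cap[-2,2]^2$. Put $u=b-a$ and $z=|a|+|u|\le6$. Define the kernel

$$g\big((a,b),(a',b')\big)=|b-b'|^p-|a-a'|^p,$$

which is unaffected by the centering. For a signed measure $\sigma$ on this grid, write $\sigma(f)=\int f\,d\sigma$ and

$$Q(\sigma)=|\sigma|(|u|z^{p-1})\,|\sigma|(1)+|\sigma|(z^{p-1})\,|\sigma|(|u|).$$

**Lemma 1** (Certificates). *Each $\sigma$ with $|\sigma|(1)\le2$ can be assigned a certificate of $C\Lambda^2$ bits with the following property. If $\sigma'$ is an average of measures having the same certificate as $\sigma$, then*
$$|(\sigma\otimes\sigma)(g)|\le C\Lambda\,Q(\sigma')+Ch .$$

*Proof.* For $l\ge0$ let $A_l=\{z\le2^lh\}$, and let $A_{-1}=\{0\}$. Put $S_l=1_{A_l}-1_{A_{l-1}}$ and $W_l=1_{A_l}+1_{A_{l-1}}$. The kernel is symmetric and vanishes on $A_{-1}\times A_{-1}$. Telescoping gives

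$$(\sigma\otimes\sigma)(g)=\sum_l(S_l\sigma\otimes W_l\sigma)(g), \tag{2}$$

with at most $C\Lambda$ nonzero terms.

Fix $l$ and let $R=2^lh$. The $4$-periodic extension of $|t|^p$ from $[-2,2]$ is continuous, and its derivative has bounded variation. Its Fourier coefficients thus satisfy $|c_n|\le C/n^2$ for $n\ne0$. Put $e_n(t)=\exp(\mathrm i\pi nt/(2R))$ and $\Delta_n=e_n(b)-e_n(a)$. On $A_l\times A_l$,

$$g=R^p\sum_nc_n\Big(\Delta_n\,\overline{e_n(b')}+e_n(a)\,\overline{\Delta_n'}\Big).$$

For $0<|n|\le2^{l+1}$, let $D_n=R\Delta_n/|n|$, so that $|D_n|\le2|u|$. Define

$$I_{l,n}(\sigma)=R^{p-1}\Big(|\sigma(S_lD_n)|\,|\sigma(W_le_n(b))|+|\sigma(S_le_n(a))|\,|\sigma(W_lD_n)|\Big).$$

On the grid, $e_n$ depends only on $n$ modulo $2^{l+2}$, and $\Delta_0=0$. Hence the $l$-th term of (2) has absolute value at most

$$\sum_{n\ne0}|c_n|\min\{|n|,2^{l+1}\}\cdot\max_nI_{l,n}(\sigma)\le C\Lambda\max_nI_{l,n}(\sigma).$$

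For each $l$, the certificate lists a maximizer $n_l$ and the four complex integrals in $I_{l,n_l}$, to precision $h^3$. These integrals are bounded and linear in $\sigma$. Therefore $I_{l,n_l}(\sigma)\le I_{l,n_l}(\sigma')+Ch^3$.

Finally, the functions $S_l$ have disjoint supports, and $R\le2z$ on the support of $S_l$. This gives $\sum_lI_{l,n_l}(\sigma')\le CQ(\sigma')$. □

### A.2 Information budget of one coordinate

The next proof adapts the martingale form of Fefferman's inequality [9].

**Lemma 2** (Budget). *Let $\theta$ take at most $Ch^{-2}$ values. Let $\nu_0,\nu_1,\dots,\nu_J$ be its conditional laws along a filtration, with $\nu_0$ deterministic, and put $\sigma_j=\nu_j-\nu_{j-1}$. For functions $0\le\phi,\psi\le C$ and conjugate exponents $r,r'\in(1,\infty)$,*
$$\sum_j\mathbb E\,|\sigma_j|(\phi)\,|\sigma_j|(\psi)\le C\Lambda^{3/2}\Big(\nu_0(\phi^r)^{1/r}\nu_0(\psi^{r'})^{1/r'}+h\Big).$$
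*If $\psi=1$, the product on the right can be replaced by $\nu_0(\phi)$.*

*Proof.* Let $b_j=|\sigma_j|(1)\le2$. By Pinsker's inequality, $\mathbb E_{j-1}b_j^2$ is at most twice the expected drop in entropy from $\nu_{j-1}$ to $\nu_j$. Hence, for every $k$,

$$\mathbb E_k\sum_{j\ge k}b_j^2\le C\Lambda. \tag{3}$$

Fix one value of $\theta$. Let $\alpha_j$ be its mass under $\nu_j$, with $\alpha=\alpha_0>0$, and let $\alpha_j^*=\max_{k\le j}\alpha_k$. The function $t\log t$ is nonpositive on $[0,1]$ and has second derivative $1/t$. Taylor's formula and the martingale property give

$$\sum_j\mathbb E\,\frac{(\alpha_j-\alpha_{j-1})^2}{\alpha_j^*}\le2\alpha\log(1/\alpha).$$

Write $\alpha_j^*$ as the sum of its nonnegative increments and apply (3). Together with Doob's maximal inequality, this gives

$$\sum_j\mathbb E\,\alpha_j^*b_j^2\le C\Lambda\,\mathbb E\alpha_J^*\le C\Lambda\,\alpha\log(e/\alpha).$$

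By Cauchy–Schwarz,

$$\sum_j\mathbb E|\alpha_j-\alpha_{j-1}|\,b_j\le C\Lambda^{1/2}\alpha\log(e/\alpha)\le C\Lambda^{3/2}(\alpha+h^3).$$

Given sets $A$ and $A'$, sum this bound over the one with smaller prior mass. We obtain

$$\sum_j\mathbb E\,|\sigma_j|(A)\,|\sigma_j|(A')\le C\Lambda^{3/2}\big(\min\{\nu_0(A),\nu_0(A')\}+h\big).$$

Now integrate over the level sets $A=\{\phi>t\}$ and $A'=\{\psi>t'\}$. The double integral of the minimum is the integral of the product of the decreasing rearrangements of $\phi$ and $\psi$. It equals $\nu_0(\phi)$ when $\psi=1$, and Hölder's inequality bounds it in general. □

### A.3 Lyapunov function and proof of Theorem 1

Fix a prior. Let $\mathcal F_t$ be generated by the first $t$ rounds and the centers drawn so far. Draw two configurations independently from the posterior given $\mathcal F_t$. Let $x,x'$ be the fixed points of their representatives, and let $y_i,y_i'$ be the values of the respective $i$-th operators there. Set

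$$X=\beta(x-x'),\qquad Y_i=y_i-y_i',\qquad U_i=Y_i-X.$$

Let $\mathrm{Av}$ denote expectation combined with the uniform average over $i$ and the $\pi$-average over $k$. Write $|||Y|||=(\mathrm{Av}|Y|^p)^{1/p}$, and define

$$V_t=|||Y|||^p-|||X|||^p. \tag{4}$$

**Lemma 3** (Convexity). *We have $\mathbb E\|x-x'\|^p\le|||Y|||^p\le\kappa V_t$. Moreover,*
$$|||U|||\cdot|||Y|||^{p-1}\le2\sqrt{\kappa/(p-1)}\;V_t\qquad(1<p\le2),$$
$$\mathrm{Av}\big[U^2(|X|+|U|)^{p-2}\big]\le CV_t\qquad(p>2).$$

*Proof.* By (1), the average of the $Y_i$ is $x-x'=X/\beta$. Jensen's inequality gives $|||X|||\le\beta|||Y|||$, which proves the first claim. It also gives $|||(X+Y)/2|||\ge|||X|||$.

For $p\le2$, the uniform convexity inequality of $L_p$ [4] states that

$$|||(X+Y)/2|||^2+(p-1)|||U/2|||^2\le\tfrac12\big(|||X|||^2+|||Y|||^2\big).$$

Since $1-t^2\le2(1-t^p)$ on $[0,1]$, it follows that $(p-1)|||U|||^2\le4|||Y|||^{2-p}V_t$. Multiply by $|||Y|||^{2p-2}$ and use the first claim.

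For $p>2$, Taylor's formula with integral remainder gives the scalar inequality

$$|X+U|^p\ge|X|^p+p|X|^{p-2}XU+c\,U^2(|X|+|U|)^{p-2}.$$

The linear term has nonnegative average, because the $U_i$ average to $(1/\beta-1)X$. □

**Lemma 4** (One phase). *If a phase starting at $t_0$ is continued for $T$ rounds, then*
$$\sum_{t=t_0}^{t_0+T-1}V_t\le CTh+C\Lambda^{5/2}\cdot\begin{cases}\sqrt{\kappa/(p-1)}\;V_{t_0}+h,&1<p\le2,\\ \sqrt{V_{t_0}+h},&p>2.\end{cases}$$

*Proof.* At time $t$, let $\nu$ be the law of $\theta_{ik}$ given $\mathcal F_t$, and let $\nu+\sigma$ be its law given $(\mathcal F_t,\Gamma_i)$. Then $\mathbb E[\sigma\mid\mathcal F_t]=0$, so

$$\mathrm{Av}\,\big((\nu+\sigma)\otimes(\nu+\sigma)\big)(g)=\mathrm{Av}\,(\nu\otimes\nu)(g)+\mathrm{Av}\,(\sigma\otimes\sigma)(g).$$

The left side compares two elements of the same set $\Gamma_i$. By the definition of an anchor, it is at most $Ch$. The first term on the right is $V_t+O(h)$. Hence

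$$V_t\le\mathrm{Av}\,|(\sigma\otimes\sigma)(g)|+Ch .$$

Let $\mathcal F_t^i$ be generated by $\mathcal F_t$ and agent $i$'s next message, and put $\sigma_t'=\mathbb E[\sigma\mid\mathcal F_t^i]$. That message contains the certificate of $\sigma$. Lemma 1 gives

$$V_t\le C\Lambda\,\mathrm{Av}\,Q(\sigma_t')+Ch .$$

The measures $\sigma_t'$ are among the increments of the posterior of $\theta_{ik}$ along

$$\mathcal F_{t_0}\subset\mathcal F_{t_0}^i\subset\mathcal F_{t_0+1}\subset\mathcal F_{t_0+1}^i\subset\cdots.$$

Let $\mathbb E^\circ$ denote expectation given $\mathcal F_{t_0}$, which includes the center. Apply Lemma 2 conditionally to both terms of $Q$, and apply Hölder's inequality to $\mathbb E^\circ|u|z^{p-1}$. For conjugate $r,r'$,

$$\sum_tV_t\le CTh+C\Lambda^{5/2}(M_r+h),\qquad M_r=\mathrm{Av}\Big[(\mathbb E^\circ|u|^r)^{1/r}(\mathbb E^\circ z^{(p-1)r'})^{1/r'}\Big].$$

The center and the true configuration are independent draws from the posterior at time $t_0$. Thus $(a,u)$ agrees, up to $O(h)$, with the pair $(X,U)$ for time $t_0$.

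*Case $p\le2$.* Take $r=p$. Hölder's inequality and $|||U|||\le2|||Y|||\le4$ give

$$M_p\le(|||U|||+Ch)(3|||Y|||+Ch)^{p-1}\le C\big(|||U|||\cdot|||Y|||^{p-1}+h\big).$$

Lemma 3 finishes this case.

*Case $p>2$.* Take $r=2$, and consider three independent draws numbered $0,1,2$. Let $u_{jj'}$ and $z_{jj'}$ be the values of $u$ and $z$ for draw $j'$ centered at draw $j$. Jensen's inequality and $z\le6$ give

$$M_2^2\le C\,\mathrm{Av}\big[u_{01}^2z_{02}^{p-2}\big].$$

Both $|u_{jj'}|$ and $z_{jj'}$ satisfy the triangle inequality. Each is therefore at least half its maximum on two of the three pairs, so some pair has both properties. Consequently,

$$u_{01}^2z_{02}^{p-2}\le2^p\sum_{j<j'}u_{jj'}^2z_{jj'}^{p-2}.$$

The function $u^2(|a|+|u|)^{p-2}$ is Lipschitz on bounded sets. Lemma 3 now gives $M_2^2\le C(V_{t_0}+h)$. □

*Proof of Theorem 1.* Put $V_*=(\varepsilon/2)^p/\kappa$. If $V_0\le V_*$, no communication is needed. While $V_{t_0}>V_*$, the choice of $h$ makes the term $CTh$ in Lemma 4 at most $TV_{t_0}/4$.

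A phase therefore ends within $C\Lambda^{5/2}\sqrt{\kappa/(p-1)}$ rounds for $p\le2$, and within $C\Lambda^{5/2}V_{t_0}^{-1/2}$ rounds for $p>2$. Since $V_0\le2^p$, there are at most $C\Lambda$ phases. This gives the count in (i). For (ii), the phase lengths are dominated by a geometric series with sum $C\Lambda^{5/2}V_*^{-1/2}$.

By Lemma 3, the output has expected $p$-th power error at most $(\varepsilon/2)^p$ relative to the representative. Fixing the coins gives a deterministic protocol with this guarantee under the prior.

There are finitely many deterministic protocols with the stated communication and with outputs among the representative fixed points. By the minimax theorem, some mixture of them has the guarantee on every configuration. Two instances with the same configuration have fixed points within $2h\le\varepsilon/2$ of each other, which completes the proof. □

### A.4 Proof of Theorem 2

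If $s>p-1$, use Picard iteration with rounded messages. Otherwise $s\le1$, and we use the proximal point method [15]. For a public vector $w$, put

$$F_i^w(x)=\frac{F_i(x)+2sw}{1+2s}.$$

Since $L\le1+s$, each $F_i^w$ is an $\ell_p$ contraction with factor $1-s/3$. The fixed point $w^+$ of their average satisfies $(1+2s)w^+=\bar F(w^+)+2sw$. Hence

$$\|w^+-x^\star\|_c\le\frac{2s}{2s+\mu}\|w-x^\star\|_c\le\Big(1-\frac{\mu}{3s}\Big)\|w-x^\star\|_c .$$

Start from $w=0$, whose error is at most $\delta$. Take $J=\lceil3s\kappa\log(2\delta/\varepsilon)\rceil$ steps, each computed with $\|\cdot\|_c$-error at most $\varepsilon\mu/(6s)$. The final error is at most $\varepsilon$, and $\|F_i^w(w^+)\|_\infty\le C\delta^2$ throughout.

After rescaling, Theorem 1(i) and Markov's inequality compute one step with failure probability $1/(10J)$ in $\widetilde O((s(p-1))^{-1/2})$ rounds. Multiplying by $J$ proves the theorem. □

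## B Lower Bounds for Arbitrary Protocols

### B.1 Pointer chasing on a path

Call the first $\lfloor m/3\rfloor$ agents Alice and the last $\lfloor m/3\rfloor$ agents Bob. Each group is a fraction $\lambda\ge1/5$ of the network. The remaining $\Delta\ge m/3$ agents have no private input.

Given $K\ge1$, let $n=(10KmB)^4$, and let $\mathcal W$ be the set of words over $[n]$ of length at most $2K+1$. Give each word $w$ an independent uniform digit $v(w)$. Alice knows the digits at even lengths, and Bob knows those at odd lengths. Put $w_0=\emptyset$, $v_{j+1}=v(w_j)$ and $w_{j+1}=w_jv_{j+1}$.

**Lemma 5.** *After $K\Delta$ gossip steps, a list of $K+1$ digits produced by a middle agent contains $v_{K+1}$ with probability less than $2/3$.*

*Proof.* Fix the coins. Information needs more than $\Delta$ steps to cross the middle. Each block of $\Delta$ steps can thus be simulated by one simultaneous exchange, in which Alice and Bob announce the messages they send into the middle. Append $v_k$ to exchange $k$. The transcript $\Pi_K$ determines the middle agents' outputs and has at most $N=K(2mB+\lceil\log_2n\rceil)$ bits. Given any partial transcript, the two inputs remain independent.

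Let $e_k$ be the expected total variation distance from uniform of $v_{k+1}$ given $\Pi_k$. Then $e_0=0$. Suppose Alice owns $v_{k+1}$, the other case being symmetric. Let $\Pi'$ consist of $\Pi_k$ and Bob's next message, and let $d_v$ be the distance from uniform of $v(w_kv)$ given $\Pi'$.

Relative entropy to a product measure is superadditive, and $\Pi'$ carries at most $N$ bits. Pinsker's inequality therefore gives $\mathbb E\,n^{-1}\sum_vd_v\le\sqrt{N/n}$. Bob's message does not change the law of $v_{k+1}$, and Alice's does not change the law of Bob's input. Hence

$$e_{k+1}=\mathbb E\,d_{v_{k+1}}\le e_k+\sqrt{N/n}.$$

The list succeeds with probability at most $(K+1)/n+K\sqrt{N/n}<2/3$. □

### B.2 The case $1\le p\le2$

**Lemma 6** (Pointers as Lipschitz maps). *Let $1\le p\le2$ and $\xi\in(0,1]$. In dimension $C\xi^{-C}\log|\mathcal W|$ there are $\ell_p$ unit vectors $(a_w)_{w\in\mathcal W}$, at mutual distance at least $1$, with the following property. For every injection $f$ from a subset of $\mathcal W$ to $\mathcal W$, the assignment $a_w\mapsto a_{f(w)}$ extends to a $(1+\xi)$-Lipschitz map of the whole space.*

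*Proof.* Let $\tau=\xi/10$, $k=\lceil16\tau^{-4}\rceil$ and $\eta=\tau^2/k^3$. Take graphs $S_w$ of independent random functions $[n_0]\to[\lceil2/\eta\rceil]$, with $n_0=\lceil C\eta^{-2}\log|\mathcal W|\rceil$. By Hoeffding's inequality, they can be chosen with pairwise intersections of size at most $\eta n_0$. Normalize $\|x\|^p=n_0^{-1}\sum_j|x_j|^p$ and set $a_w=1_{S_w}$.

Coordinatewise clipping is nonexpansive, so it suffices to define the map for $0\le x\le1$. Let $c_w$ be the mean of $x$ on $S_w$, and let $\alpha_w=\min\{1,(c_w/\tau-1)_+\}$. Define

$$b_w=\frac1{n_0}\sum_{j\in S_w}x_j\Big(1-\sum_{w'\ne w:\ j\in S_{w'}}\alpha_{w'}\Big)_+,\qquad N^0(x)=\sum_{w\in\operatorname{dom}f}(b_w-2\tau)_+\,a_{f(w)}.$$

Then $N^0(0)=0$ and $N^0(a_w)=(1-2\tau)a_{f(w)}$.

Suppose $\|x\|\le2/\tau$. At most $k$ words have $c_w\ge\tau$. Otherwise, deleting the overlaps among $k+1$ such sets would give $(k+1)(\tau/2)^p\le\|x\|^p$, a contradiction.

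Differentiate in a direction $e$ at almost every point of a segment in this region. Only words with $b_w>2\tau$ contribute. They have $\alpha_w=1$, so their weights on the coordinates have disjoint supports. By Jensen's inequality, the variation of the $x_j$ contributes at most $\|e\|$ to the $\ell_p$ norm of the derivatives of these $b_w$. The variation of the $\alpha_{w'}$ contributes at most $(k^2\eta/\tau)\|e\|\le\tau\|e\|$.

Any $k$ distinct vectors $a_w$ become disjointly supported after removing parts of norm at most $\sqrt{k\eta}$. A combination of them therefore has norm at most $1+k\sqrt{k\eta}=1+\tau$ times the $\ell_p$ norm of its coefficients. So $N^0$ is $(1+\tau)^2$-Lipschitz on the region.

Finally, let $\varphi(r)=\min\{1,(1+\tau-\tau r)_+\}$. It vanishes for $r\ge2/\tau$ and satisfies $\varphi+r|\varphi'|\le1+\tau$. The map $\varphi(\|x\|)N^0(x)/(1-2\tau)$ has the required values. Its Lipschitz constant is at most $(1+\tau)^3/(1-2\tau)\le1+\xi$. □

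*Proof of Theorem 3(i).* Put $1/q=1-1/p$ and

$$\gamma=\beta^2,\qquad\xi=\frac\mu2,\qquad t=\min\Big\{1,\sqrt{\tfrac{s}{6(p-1)}}\Big\},\qquad r=\frac{\gamma\lambda t}{1-\gamma+\gamma\lambda t}.$$

For large $\kappa$ we have $1/r\le1+12\mu/t$. Choose $K+1=\lfloor(t\kappa/12)\log(1/(17\varepsilon))\rfloor$, so that $r^{K+1}\ge17\varepsilon$.

A vector consists of blocks $x_0,\dots,x_{2K+1}$. Let $r_j=r_0r^j$, with $\sum_jr_j^p=4^{-p}$. Rescaling Lemma 6 gives $(1+\xi)$-Lipschitz maps $N_j$ with

$$N_j(r_{j-1}a_w)=r_{j-1}a_{wv(w)}\qquad\text{for }|w|=j-1.$$

Set $N_0=0$. Alice uses

$$(T_Ax)_j=\begin{cases}(1-t/p)\,x_j,&j\text{ even},\\(1-t/q)\,x_j+tN_j(x_{j-1}),&j\text{ odd}.\end{cases}$$

Bob uses $T_B$, defined with the parities exchanged, and the middle agents use the identity. Let $F_i=\gamma T_i+b$, where $b$ equals $r_0(1-\gamma+\gamma\lambda t)a_\emptyset$ in block $0$ and vanishes elsewhere.

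*Lipschitz constants.* The Lipschitz constants of $T_A$ and $T_B$ are at most $\max\{1,\|M\|_{p\to p}\}+\xi$, where

$$M=\begin{pmatrix}1-t/p&0\\t&1-t/q\end{pmatrix}.$$

Its row sums are $1-t/p$ and $1+t/p$. Jensen's inequality in each row gives

$$\|M\|_{p\to p}^p\le\max\big\{(1-t/p)e^{-t/q}+te^{t/q},\ (1-t/q)e^{t/q}\big\}\le1+3t^2/q\le1+s/2 .$$

Thus every $F_i$ has Lipschitz constant at most $\gamma(1+\xi+s/2)\le\beta+(L-1)_+\le L$. The average of the $T_i$ has blocks $(1-\lambda t)x_j+\lambda tN_j(x_{j-1})$. So $\bar F$ has Lipschitz constant at most $\gamma(1+\xi)\le\beta$.

*Decoding.* The fixed point is $x_j^\star=r_ja_{w_j}$. It has norm $1/4$, and $\|F_i(x^\star)\|_p\le3\|x^\star\|_p+\|b\|_p\le1$. The blocks $j>K$ together have norm at least $r^{K+1}/8>2\varepsilon$.

An $\varepsilon$-accurate estimate is therefore at distance less than $r_j/2$ from $x_j^\star$ in some block $j>K$. The nearest vector $r_ja_w$ in that block identifies $w_j$, and hence $v_{K+1}$. By Lemma 5, more than $K\Delta$ steps are needed. □

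### B.3 The case $p>2$

*Proof of Theorem 3(ii).* We first choose binary codewords $\chi(w)\in\{0,1\}^{n_0}$, with the uniformly weighted norm. For a law $\nu$ on words, define $\mathcal V(\nu)=\min_y\mathbb E_\nu\|\chi(w)-y\|^p$. A coordinate that equals $1$ with probability $\alpha$ contributes $\alpha(1-\alpha)\zeta(\alpha)$, where

$$\zeta(\alpha)=\big(\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\big)^{1-p}\in[2^{2-p},1].$$

The function $\zeta$ is Hölder continuous, so its Bernstein polynomial of some degree $k\le\kappa^C$ is uniformly within $\mu$ of it. Draw $w,w',w^1,\dots,w^k$ independently from $\nu$. Then $\mathcal V(\nu)$ is within $\mu\Pr(w\ne w')$ of the expectation of

$$S=\frac1{n_0}\sum_j\chi_j(w)\big(1-\chi_j(w')\big)\,\zeta\Big(\frac1k\sum_l\chi_j(w^l)\Big).$$

Choose the codewords uniformly at random, with $n_0=\lceil Ck\kappa^2\log|\mathcal W|\rceil$. By Hoeffding's inequality, we can fix them so that, for every tuple of words, $S$ is within $\mu$ of its mean over random codes. That mean depends only on which words in the tuple coincide. It is at least $2^{-p}$ when $w\ne w'$, while $S=0$ when $w=w'$. Hence distinct codewords are at distance at least $c$. Also, for every $\nu$ and every injection $f$,

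$$\mathcal V(f_*\nu)\le(1+C\mu)\,\mathcal V(\nu). \tag{5}$$

Let $t=\sqrt\mu$, $r=1-C_1\sqrt\mu$ and $K+1=\lfloor1/(1-r)\rfloor$. For a path of words define $x$ by $x_j=r^j\chi(w_j)/4$, for $0\le j\le2K+1$. Set

$$y^A_j=(1+\eta)\big(1-(-1)^jt\big)x_j,\qquad y^B_j=(1+\eta)\big(1+(-1)^jt\big)x_j,\qquad\eta=\frac{\mu(1-2\lambda)}{2\lambda}.$$

Fix Alice's digits and any law on the paths consistent with them. Let $\mathcal V_j$ be $\mathcal V$ of the law of $w_j$. For odd $j$, the word $w_j$ is an injective function of $w_{j-1}$, so (5) gives $\mathcal V_j\le(1+C\mu)\mathcal V_{j-1}$. Consider

$$\min_y\mathbb E\|y^A-y\|^p-\beta^p\min_y\mathbb E\|x-y\|^p. \tag{6}$$

Up to a positive factor, blocks $j-1$ and $j$ contribute at most $\big(-pt(1-r^p)+C\mu\big)\mathcal V_{j-1}$, with $C$ independent of $C_1$. Thus (6) is nonpositive when $C_1$ is large. The same holds for Bob, since his unpaired block $0$ is deterministic and his unpaired last block is multiplied by $(1+\eta)(1-t)\le\beta$.

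Apply the minimax theorem to (6). For every point $w$, it gives a vector $F_A(w)$ with

$$\|y^A-F_A(w)\|\le\beta\|x-w\|$$

for all paths consistent with Alice's digits. This defines $F_A$ from her input alone, and it forces $F_A(x)=y^A$. Define $F_B$ likewise, and give the middle agents $w\mapsto\beta w$.

Since $2\lambda(1+\eta)+(1-2\lambda)\beta=1$, the vector $x$ of the true path solves (1), and Assumption 1 holds. All amplitudes $r^j$ are at least $c$. A sufficiently small constant error therefore identifies $w_j$ for some $j>K$. Lemma 5 gives the bound $K\Delta\ge c\,m\sqrt\kappa$. □

## C Lower Bound for Linear Methods

*Proof of Theorem 4.* Constants here depend on $p$ and $\omega$.

*Reduction to polynomials.* Let $T_1,T_2$ be projections of norm one. Take $b$ in the range of $T_1$ with $\|b\|_p=\mu/2$. Put $F_1=\beta T_1+b$ and $F_2=\beta T_2$, so that $\|F_i(x^\star)\|_p\le1$. Let $M=T_1T_2$ and $\mathcal K_k=\operatorname{span}\{b,Mb,\dots,M^kb\}$.

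By induction, every vector available after $K$ rounds lies in $\mathcal K_K+T_2\mathcal K_K$. Thus $T_1\hat x\in\mathcal K_{K+1}$. Applying $T_1$ and $T_2$ to (1) and eliminating $T_2x^\star$ gives

$$(z_0-M)(\beta T_1x^\star+b)=\frac{2(2-\beta)}{\beta^2}\,b,\qquad z_0=(2/\beta-1)^2=1+O(\mu).$$

An estimate with error $\varepsilon$ therefore yields a polynomial $R$ with

$$\deg R\le K+2,\qquad R(z_0)=1,\qquad\|R(M)b\|_p\le C\varepsilon. \tag{7}$$

We may assume $K+2\le\kappa$.

*The projections.* Work on $\ell_p(\mathbb Z_n\times\{1,2\})$ with $n=\lceil8\kappa\rceil$. Let $T_1$ average each pair $\{(j,1),(j,2)\}$. For $v\ge0$, put $\alpha=e^v/(2\cosh v)$. On each pair $\{(j,1),(j+1,2)\}$, let $T_2$ be the norm-one projection

$$\big(\alpha^{1/p},(1-\alpha)^{1/p}\big)^\top\big(\alpha^{1/q},(1-\alpha)^{1/q}\big),\qquad 1/q=1-1/p .$$

With $a=2/p-1$, the map $M$ acts on the range of $T_1$ as a convolution with symbol

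$$z(v,k)=\frac12+\frac{\cosh(av+\mathrm ik)}{2\cosh v}.$$

Choose $0<\phi<\arcsin a$ with $\omega(\pi-\phi)<\pi/2$. As $k$ varies, $2z-1$ traces an ellipse with semi-axes $\cosh(av)/\cosh v$ and $\sinh(av)/\cosh v$. For small $\varrho$ and $v^2\asymp\varrho$, the point $1-\varrho e^{\pm\mathrm i\phi}$ lies inside it when

$$(1-a^2)v^2+\frac{\varrho^2\sin^2\phi}{a^2v^2}+O(\varrho^2)<2\varrho\cos\phi .$$

The best choice of $v$ satisfies this, because $\sin\phi<a$. The ellipses shrink to zero as $v\to\infty$, so each such point lies on one of them. Hence the range of $z$ contains $\Sigma=\{1-\varrho e^{\pm\mathrm i\phi}:0\le\varrho\le\varrho_0\}$ for some $\varrho_0>0$.

By Markov's polynomial inequality, there are $O(\kappa^2)$ points $z(v_l,k_l)\in\Sigma$ on which every polynomial of degree at most $\kappa$ attains half its maximum modulus over $\Sigma$. Take the direct sum of the blocks with parameters $v_l$. Let $b$ be constant on the pairs with $j=0$ and zero elsewhere.

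The Fourier coefficients of $R(M)b$ determine $R(z(v_l,k))$ for $k\in2\pi\mathbb Z/n$. Bernstein's inequality for trigonometric polynomials extends their bound to all $k$, at the cost of a factor two. So (7) gives

$$\max_\Sigma|R|\le C\kappa^4\varepsilon\le1/2\qquad\text{for }\varepsilon=\kappa^{-5}.$$

*Growth from $\Sigma$ to $z_0$.* The subharmonic function $\log|2R|$ is nonpositive on $\Sigma$. By Chebyshev's growth bound, it is at most $C(K+2)$ on the circle $|z-1|=\varrho_0$. On the sector $|\arg(z-1)|\le\pi-\phi$ we have $\operatorname{Re}(z-1)^\omega\ge c|z-1|^\omega$. The maximum principle gives

$$\log|2R(z)|\le C(K+2)\operatorname{Re}(z-1)^\omega$$

on the part of that sector inside the circle. Evaluating at $z_0$ yields $\log2\le C(K+2)\kappa^{-\omega}$. □
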